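# LAW INVARIANCE IN DISTRIBUTIONALLY ROBUST STOCHASTIC PROGRAMMING ON SPACES WITH ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relation between law invariance of an uncertainty set of densities and law invariance of its worst case functional. For convex closed sets the two properties are known to be equivalent when the reference measure is nonatomic or uniform on a finite set, and the equivalence has been asserted for every reference measure. We show that each implication can fail on three points, and we determine exactly the probability spaces on which each one holds. Infinitely many atoms and a nonatomic part are allowed. Law invariance passes from the functional to the set, for all convex closed bounded sets, iff both events in every minimal pair of equiprobable events are irreducible, a condition involving only the probabilities of the atoms. One further condition, on the tail sums of these probabilities, gives the exact criterion for the opposite implication for convex closed sets. It also gives the criterion for dropping boundedness when the functional acts on $L_p$, $p<\infty$. Without convexity and closedness, law invariance always passes from the set to the functional iff every minimal pair consists of atoms.

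**Key words.** Coherent risk measures, law invariance, uncertainty sets, atoms, conjugate duality, submodularity

**AMS subject classifications.** 90C15, 90C47, 91B30, 46E30

## 1. Introduction.

A distributionally robust stochastic program has the form

$$\operatorname*{Min}_{x\in\mathcal X}\ \sup_{Q\in\mathfrak M}\mathbb E_Q[G(x,\xi)], \tag{1.1}$$

where $\mathfrak M$ is a family of probability measures on $(\Omega,\mathcal F)$. Suppose that these measures have densities with respect to a reference probability measure $P$, and let $\mathfrak A$ be the set of their densities. The objective of (1.1) is then a value of the coherent risk measure (cf. [1])

$$\rho_{\mathfrak A}(Z):=\sup_{\zeta\in\mathfrak A}\langle\zeta,Z\rangle,\qquad \langle\zeta,Z\rangle:=\int_\Omega\zeta Z\,dP. \tag{1.2}$$

We adopt the setting of Shapiro [14]. The functional is defined on $\mathcal Z:=L_p(\Omega,\mathcal F,P)$, $p\in[1,\infty]$, which is paired with $\mathcal Z^*:=L_q(\Omega,\mathcal F,P)$, $1/p+1/q=1$. An *uncertainty set* is a nonempty subset of $\mathfrak D^*$, the set of probability densities in $\mathcal Z^*$.

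Write $Z\sim Z'$ if $Z$ and $Z'$ have the same distribution under $P$. A functional $\rho$ is *law invariant* if $Z\sim Z'$ implies $\rho(Z)=\rho(Z')$. A set of random variables is *law invariant* if with each $Z$ it contains every $Z'\sim Z$. Law invariance of $\rho_{\mathfrak A}$ underlies the treatment in [14] of sample average approximation and of ambiguous chance constraints, whereas the object that is modeled is $\mathfrak A$. This leads to two implications.

**(I)** If $\mathfrak A$ is law invariant, then $\rho_{\mathfrak A}$ is law invariant.

**(II)** If $\rho_{\mathfrak A}$ is law invariant, then $\mathfrak A$ is law invariant.

For nonatomic spaces, and for finitely many equiprobable atoms, (I) holds for all sets and (II) for all convex closed sets (see Kusuoka [10] and [6, Section 4.5] for the nonatomic case). These two classes are the adequate, or resonant, probability spaces of rearrangement theory (Luxemburg [11], [2, Chapter 2]). Day [4] showed that they are the only ones on which the closed convex hull of the rearrangements of a function is always described by majorization. On other spaces Kusuoka representations can fail, as discussed by Pichler and Shapiro [13], Noyan and Rudolf [12], and Bonalli, Bonnet-Weill and Pfeiffer [3]. Those results do not decide (I) and (II). For instance, when distinct events have distinct probabilities, both implications are trivially true.

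Theorem 3 of [14] states that, on every probability space, (I) holds for all sets and (II) for all convex closed sets. In this generality both assertions are incorrect. We replace them by necessary and sufficient conditions on an arbitrary probability space. To our knowledge no such characterization was available, even for finite spaces. The conditions hold well beyond the resonant spaces. For example, for convex closed sets both implications hold on every finite space with at most two different atom sizes, and for every mixture of a nonatomic measure with equiprobable atoms.

Section 2 states the characterization and settles the case of arbitrary sets. Sufficiency of the conditions for convex sets is proved in section 3, and their necessity in section 4. Section 5 contains consequences and examples.

Our notation is as follows. Events are identified up to null sets. The atoms of $P$, if any, are listed as $a_1,a_2,\dots$ so that $\pi_i:=P(a_i)$ is nonincreasing. We put
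$$\Omega_n:=\Omega\setminus\textstyle\bigcup_{i\le n}a_i,\qquad \Omega_\infty:=\bigcap_n\Omega_n .$$
Thus $\Omega_0=\Omega$, and $\Omega_\infty$ is the nonatomic part. An event is *finite* if it is a union of finitely many atoms, and *nonatomic* if it lies in $\Omega_\infty$. The set $R(A):=\{P(S):S\subset A\}$ is compact [7], and equals $[0,P(A)]$ for nonatomic $A$.

For $r\in[1,\infty]$ with conjugate exponent $r'$, a subset of $L_r$ is called *closed* if it is $\sigma(L_r,L_{r'})$-closed. On $\mathcal Z^*$ this is the topology used in [14]. An uncertainty set is *bounded* if it is bounded in the norm of $\mathcal Z^*$; equivalently, if $\rho_{\mathfrak A}$ is finite valued. For $p=\infty$ this is automatic. By $Z^\downarrow(t):=F_Z^{-1}(1-t)$, $t\in(0,1)$, we denote the nonincreasing rearrangement of $Z$. We use two groups of standard facts.

**(F1)** ([2, Chapter 2], [6, Section 4.5 and Appendix A.3].) For $X\in L_r$ and $Y\in L_{r'}$ we have $\langle X,Y\rangle\le\int_0^1X^\downarrow Y^\downarrow$. On a nonatomic probability space $X=X^\downarrow(U)$ for some uniformly distributed $U$, so that $Y^\downarrow(U)$ attains this bound. On any probability space, $Z\mapsto Z^\downarrow$ is nonexpansive in the $L_1$ norm, and $Z\mapsto\int_0^1vZ^\downarrow$ is convex on $L_1$ for every bounded nonincreasing $v$.

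**(F2)** ([5, Chapter 6].) Let $c$ be a monotone real valued function on the subevents of $D$, with $c(\emptyset)=0$. If $c$ is submodular, i.e., $c(S\cup T)+c(S\cap T)\le c(S)+c(T)$, then $X\mapsto\int_0^\infty c(\{X>t\})\,dt$ is monotone and convex on the bounded nonnegative random variables on $D$.

## 2. Law invariance.

We begin with two examples on three points.

EXAMPLE 2.1. Let the probabilities be $(\frac12,\frac14,\frac14)$. The set $\mathfrak A:=\{(0,4,0),(0,0,4)\}$ is law invariant, and $\rho_{\mathfrak A}(Z)=\max\{Z_2,Z_3\}$. This functional takes different values at $(1,0,0)\sim(0,1,1)$, so (I) fails.

EXAMPLE 2.2. Let the probabilities be $(\frac12,\frac13,\frac16)$, and let $\mathfrak A$ be the convex compact set of densities with $\zeta_3=0$. Then $\rho_{\mathfrak A}(Z)=\max\{Z_1,Z_2\}$. Two distinct variables with the same law must have the form $(x,y,y)$ and $(y,x,x)$, so $\rho_{\mathfrak A}$ is law invariant. But $\mathfrak A$ contains $(2,0,0)$ and not $(0,2,2)$, so (II) fails.

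REMARK 2.1. The argument in [14] rearranges a density $\zeta$ on a nonatomic extension of the space and then takes its conditional expectation given $\mathcal F$. The result need not have the law of $\zeta$, and for this reason equation (2.7) of [14] can fail.

In both examples the trouble comes from two equiprobable events of different internal structure. The following notions describe this.

**Definition 1.** *Events $A,B$ form a* minimal pair *if $P(A)=P(B)>0$ and $R(A)\cap R(B)=\{0,P(A)\}$. We call $A$ and $B$ the* sides *of the pair.*

An atom forms a minimal pair with any event of the same probability. The sides of a minimal pair are either disjoint or the same atom. Indeed, if $P(A\cap B)>0$, then minimality gives $A=B$ and $R(A)=\{0,P(A)\}$. Also, at least one side contains an atom.

**Definition 2.** *An event $N\subset A$ is* isolated *in $A$ if every $T\subset A$ with $P(T)\in R(N)$ is contained in $N$. An event $A$ of positive probability is* irreducible *if only $\emptyset$ and $A$ are isolated in $A$, and* reducible *otherwise.*

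A union of equiprobable atoms is irreducible. A union of two unequal atoms is reducible, since the smaller atom is isolated. A related noncoincidence condition on sums of probabilities appears in [13, Example 2], where averages and maxima over selected atoms serve as law invariant functionals.

We shall use three conditions on the probability space.

**(C1)** Both sides of every minimal pair are atoms.

**(C2)** Both sides of every minimal pair are irreducible.

**(C3)** Either $P(\Omega_\infty)>0$, or $\pi_n=\sum_{i>n}\pi_i$ for only finitely many $n$.

Condition (C1) implies (C2). It also implies (C3), because otherwise some $(a_n,\Omega_n)$ is a minimal pair whose second side has infinitely many atoms. Our main result is the following.

**Theorem 3.** *Let $(\Omega,\mathcal F,P)$ be any probability space and $p\in[1,\infty]$.*

(a) *Implication* (I) *holds for all uncertainty sets iff* (C1) *holds.*

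(b) *Implication* (I) *holds for all convex closed uncertainty sets iff* (C2) *and* (C3) *hold.*

(c) *Implication* (II) *holds for all convex closed bounded uncertainty sets iff* (C2) *holds.*

(d) *For $p<\infty$, implication* (II) *holds for all convex closed uncertainty sets iff* (C2) *and* (C3) *hold.*

*When the condition in* (a), (b) *or* (c) *fails, there is a counterexample whose densities are uniformly bounded.*

The proof occupies the rest of this section and the next two. We first reduce equality in distribution to minimal pairs.

**Lemma 4.** (i) *If $P(A)=P(B)$ and $a\subset A$ is an atom, then there is a minimal pair $(S,T)$ with $a\subset S\subset A$ and $T\subset B$.*

(ii) *If $X\sim X'$, then there are finite or countable partitions $\{A_j\}_{j\ge0}$ and $\{B_j\}_{j\ge0}$ of $\Omega$ with the following properties. For $j\ge1$ the pair $(A_j,B_j)$ is minimal, and $X$ on $A_j$ and $X'$ on $B_j$ equal the same constant. The events $A_0,B_0$ are nonatomic, possibly null, and $P(A_0\cap\{X\le z\})=P(B_0\cap\{X'\le z\})$ for all $z$.*

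(iii) *If in* (ii) *$X\in L_{r'}$, and $Y\in L_r$ is constant on each $A_j$, $j\ge1$, then there is $Y'\sim Y$ with $\langle X',Y'\rangle\ge\langle X,Y\rangle$.*

*Proof.* (i) Consider the pairs $(S,T)$ with $a\subset S\subset A$, $T\subset B$ and $P(S)=P(T)$, ordered by inclusion. Every chain has a lower bound, namely the intersection of a decreasing sequence in the chain along which $P(S)$ tends to its infimum. By Zorn's lemma there is a minimal element $(S,T)$. Suppose that $S'\subset S$ and $T'\subset T$ satisfy $0<P(S')=P(T')<P(S)$. Then one of $(S',T')$ and $(S\setminus S',T\setminus T')$ is a smaller element, which is impossible.

(ii) Go through the atoms in order. If $a_i$ is not covered by the sets $A_j$ chosen so far, let $z$ be the value of $X$ on $a_i$. The parts of $\{X=z\}$ and $\{X'=z\}$ not yet covered by the $A_j$ and the $B_j$, respectively, have equal probabilities. Apply (i) to them to obtain a new pair. Then treat $a_i$ in the same way with the roles of $X$ and $X'$ exchanged. The events $A_0,B_0$ left at the end contain no atoms. They carry the same distribution, since the same point masses were removed from both laws.

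(iii) On $B_j$, $j\ge1$, let $Y'$ equal the value of $Y$ on $A_j$. If $P(B_0)>0$, apply (F1) to the conditional measures on $A_0$ and $B_0$. This defines $Y'$ on $B_0$, distributed as $Y$ is on $A_0$, with $\int_{B_0}X'Y'dP\ge\int_{A_0}XY\,dP$. ∎

*Proof of Theorem* 3(a). Assume (C1), let $\mathfrak A$ be law invariant, and let $Z\sim Z'$. Every $\zeta\in\mathfrak A$ is constant on atoms. Hence Lemma 4(iii) gives $\zeta'\in\mathfrak A$ with $\langle\zeta',Z'\rangle\ge\langle\zeta,Z\rangle$. Thus $\rho_{\mathfrak A}(Z')\ge\rho_{\mathfrak A}(Z)$, and equality follows by symmetry.

Conversely, let $(A,B)$ be a minimal pair whose sides are not both atoms. We may assume that $A$ contains an atom, of probability $t$ say. By minimality $B$ contains no atom of probability $t$. Let $U$ be the union of all atoms of probability $t$. Choose $W:\Omega\to[0,1)$ with distinct values on distinct atoms and a continuous distribution on $\Omega_\infty$. Put $\zeta:=c(\mathbf 1_U+tW/2)$, where $c$ makes $\zeta$ a density, and let $\mathfrak A:=\{\eta:\eta\sim\zeta\}$.

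For $\eta\in\mathfrak A$ we have $\sum_zP(\eta=z)^2=\sum_i\pi_i^2$. Every atom lies in a level set of $\eta$. A level set $S$ of positive probability satisfies $P(S)^2\ge\sum_{a_i\subset S}\pi_i^2$, with equality only if $S$ is an atom. Hence all such level sets are atoms. The event $\{\eta\ge c\}$ has probability $P(U)$ and is a union of level sets of probability $t$, so it equals $U$. Therefore $\rho_{\mathfrak A}(\mathbf 1_A)\ge ct$ and $\rho_{\mathfrak A}(\mathbf 1_B)\le ct/2$, although $\mathbf 1_A\sim\mathbf 1_B$. ∎

For events that are not finite, irreducibility is the classical condition of Kakeya [9]. The proof of (2.2) below is his greedy argument.

**Lemma 5.** *An event $A$ of positive probability that is not finite is irreducible iff*

$$\pi_i\le P(A\cap\Omega_i)\quad\text{for every atom }a_i\subset A. \tag{2.1}$$

*In that case*

$$R(A\cap\Omega_n)=[0,P(A\cap\Omega_n)],\qquad n\ge0. \tag{2.2}$$

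*Every reducible event $A$ has an isolated subevent $N$ such that $0<P(N)<P(A)$ and $A\setminus N$ is finite.*

*Proof.* If (2.1) fails at $a_i$, then $N:=A\cap\Omega_i$ has positive probability, smaller than that of every atom of the finite event $A\setminus N$. So $N$ is isolated and $A$ is reducible.

Suppose that (2.1) holds and $0\le t\le P(A\cap\Omega_n)$. Go through the atoms of $A\cap\Omega_n$ in order, selecting an atom whenever the selected total stays at most $t$. By induction and (2.1), the amount missing after $a_i$ has been examined is at most $P(A\cap\Omega_i)$. The amount finally missing can therefore be taken from $A\cap\Omega_\infty$. This proves (2.2).

Now let $N$ be isolated in $A$ with $P(N)>0$. We claim that $N\supset A\cap\Omega_n$ for some $n$. If $N$ meets $\Omega_\infty$, then it contains all subevents of $A$ of sufficiently small probability, and the claim follows.

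Otherwise $N$ contains an atom $a_i$. Let $a_j$ be the next atom of $A$, if there is one. Then $0\le\pi_i-\pi_j\le P(A\cap\Omega_j)$. By (2.2), $a_j$ lies in a subevent of $A$ of probability $\pi_i$, so $a_j\subset N$. Thus $N$ contains all atoms of $A$ from $a_i$ on. If $P(A\cap\Omega_\infty)$ were positive, one of these atoms would have probability at most $P(A\cap\Omega_\infty)$: a sufficiently late one if there are infinitely many, and the last one, by (2.1), otherwise. Then $N$ would meet $\Omega_\infty$. Hence $A\cap\Omega_\infty$ is null, and the claim follows again.

If $N\supset A\cap\Omega_i$ and $a_i\subset A$, then $\pi_i\in R(N)$ by (2.1) and (2.2), so $a_i\subset N$. Downward induction gives $N=A$, and $A$ is irreducible.

The last assertion is trivial for finite $A$. For other $A$ it follows from the equivalence just proved and the first paragraph. ∎

## 3. Averaging over events.

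In this section we prove sufficiency in parts (b)–(d). Throughout, $\mathcal K\subset L_r$, $r\in[1,\infty]$, is nonempty, convex, closed and law invariant. Its support function is $\sigma_{\mathcal K}(X):=\sup_{Y\in\mathcal K}\langle X,Y\rangle$, $X\in L_{r'}$. Note that $\mathcal K$ is stable under a.e. limits of sequences dominated by an element of $L_r$.

For $P(A)>0$ let $M_AY$ be obtained from $Y$ by replacing its values on $A$ with their mean $P(A)^{-1}\int_AY\,dP$. Call $A$ *averageable* (for $\mathcal K$) if $M_A\mathcal K\subset\mathcal K$. On nonatomic spaces, stability of such sets under averaging is a classical tool (cf. [4], [8]). With atoms it may fail, but we need it only for certain events.

**Lemma 6.** *If the sides of all minimal pairs are averageable, then $\sigma_{\mathcal K}$ is law invariant.*

*Proof.* Let $X\sim X'$, take the partitions of Lemma 4(ii), and let $Y\in\mathcal K$. Let $\bar Y$ be obtained by averaging $Y$ on every $A_j$, $j\ge1$. By Jensen's inequality $\bar Y\in L_r$. The variables $M_{A_n}\cdots M_{A_1}Y\in\mathcal K$ converge to $\bar Y$ and are dominated by $|Y|+|\bar Y|$, so $\bar Y\in\mathcal K$. Lemma 4(iii) gives $Y'\in\mathcal K$ with $\langle X',Y'\rangle\ge\langle X,\bar Y\rangle=\langle X,Y\rangle$. The assertion follows by symmetry. ∎

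**Lemma 7.** (i) *Atoms and nonatomic events of positive probability are averageable.*

(ii) *If $A$ and $B$ are averageable and $R(A)\cap R(B)\ne\{0\}$, then $A\cup B$ is averageable.*

(iii) *The limit of a monotone sequence of averageable events is averageable if it has positive probability.*

*Proof.* (i) For atoms there is nothing to prove. Let $A$ be nonatomic, $Y\in\mathcal K$ and $X\in L_{r'}$. By (F1) we can rearrange $Y$ within $A$ into a variable $Y'\in\mathcal K$ that is comonotone with $X$ on $A$. Chebyshev's inequality for comonotone variables gives $\langle X,M_AY\rangle\le\langle X,Y'\rangle\le\sigma_{\mathcal K}(X)$. By separation, $M_AY\in\mathcal K$.

(ii) Let $U:=A\cup B$ and $Y\in\mathcal K$. The variable $|M_BM_AY|$ is bounded on $U$, by $c$ say. Consider the $W\in\mathcal K$ such that $W=Y$ outside $U$, $|W|\le c$ on $U$, and $\int_UW\,dP=\int_UY\,dP$. Their restrictions to $U$ form a nonempty convex norm closed subset of $L_2(U)$, which has a unique element $W$ of least norm.

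The operators $M_A$ and $M_B$ preserve this set and do not increase the norm. So $W$ is constant on $A$ and on $B$. If $A$ and $B$ intersect, the two constants agree. If they are disjoint, exchange the values of $W$ on events $S\subset A$ and $T\subset B$ with $P(S)=P(T)>0$. This preserves the law, hence membership in the set and the norm. By uniqueness the constants again agree. Thus $M_UY=W\in\mathcal K$.

(iii) This follows by dominated convergence. ∎

**Lemma 8.** *Under* (C2) *every finite irreducible event is averageable. Under* (C2) *and* (C3) *every irreducible event is averageable.*

*Proof.* For finite irreducible $A$ we use induction on the number of atoms. Let $N$ be a maximal averageable subevent of $A$, and suppose that $N\ne A$. Since $N$ is not isolated, there are $S\subset N$ and $T\subset A$ of equal probability and an atom $a\subset T\setminus N$. By Lemma 4(i) we may assume that $(S,T)$ is a minimal pair. Then $T$ is irreducible by (C2), and it has fewer atoms than $A$ because $P(T)\le P(N)<P(A)$. So $T$ is averageable. By Lemma 7(ii) so is $N\cup T$, contrary to maximality.

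Now assume also (C3), and let $A$ be irreducible and not finite. It suffices to find decreasing events $W_k$ with $P(W_k)\to0$, and integers $n_k$, such that

$$(A\cap\Omega_{n_k})\cup W_k\ \text{ is averageable.} \tag{3.1}$$

Indeed, $\pi_i\in R(A\cap\Omega_i)$ for every atom $a_i\subset A$, by Lemma 5. So Lemma 7(ii) allows us to add the atoms $a_i\subset A$, $i\le n_k$, in order of decreasing index. Then $A\cup W_k$ is averageable, and Lemma 7(iii) applies.

*Case $P(\Omega_\infty)>0$.* Take decreasing $W_k\subset\Omega_\infty$ with $0<P(W_k)\to0$. The event $(A\cap\Omega_\infty)\cup W_k$ is nonatomic, hence averageable. By Lemma 7(ii) and (iii) we can add to it any collection of atoms of probability at most $P(W_k)$ each. This gives (3.1).

*Case $P(\Omega_\infty)=0$.* There are infinitely many atoms. If $\pi_i\le P(A)$, then by (2.2) every $t\in[0,\pi_i)$ is the probability of an event, and such an event lies in $\Omega_i$. Hence $P(\Omega_i)\ge\pi_i$. By (C3), for all large $i$ we have $\pi_i\le P(A)$ and $\pi_i<P(\Omega_i)$.

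For such $i$ let $j>i$ be the largest index for which $F_i:=a_{i+1}\cup\dots\cup a_j$ has probability at most $\pi_i$. Then $t:=\pi_i-P(F_i)<\pi_{j+1}\le\pi_j$. Suppose that $t>0$. By (2.2) there is an event $N$ of probability $t$, and it lies in $\Omega_j$. Then $(a_i,F_i\cup N)$ is a minimal pair and $N$ is isolated in $F_i\cup N$, contrary to (C2). Hence

$$P(F_i)=\pi_i. \tag{3.2}$$

By (C2) the finite event $F_i$ is irreducible, and so it is averageable. Therefore $a_i\cup F_i$ is averageable. Consecutive events of this form overlap. By Lemma 7(ii) and (iii), $\Omega_k=\bigcup_{i>k}(a_i\cup F_i)$ is averageable for all large $k$. Take $W_k:=\Omega_k$ and $n_k:=k$. ∎

When (C3) fails, the space is purely atomic and $\pi_n=P(\Omega_n)$ for infinitely many $n$. We call these indices *cuts*.

**Lemma 9.** *Suppose that* (C2) *holds and* (C3) *fails.*

(i) *Let $n$ be a cut and $(A,B)$ a minimal pair. If $P(A)<\pi_n$, then both sides lie in $\Omega_n$. If $P(A)\ge\pi_n$, then each side either contains $\Omega_n$ or is disjoint from it.*

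(ii) *Suppose that $r=\infty$ and that with each $Y$ the set $\mathcal K$ contains every bounded $Y'\le Y$. Then the sides of all minimal pairs are averageable.*

*Proof.* (i) The first assertion is clear. If $0<P(A\cap\Omega_n)<\pi_n\le P(A)$, then $A\cap\Omega_n$ is a nontrivial isolated subevent of $A$, contrary to (C2).

(ii) By Lemma 8 we need only consider a side $A$ that is not finite. By (i), $A\supset\Omega_n$ for every large cut $n$. Let $\mathcal F_n$ be generated by $a_1,\dots,a_n$, and let $\mathcal K_n$ consist of the $\mathcal F_n$-measurable elements of $\mathcal K$. This set is nonempty, convex, closed and law invariant on the finite space $(\Omega,\mathcal F_n,P)$, in which $\Omega_n$ is an atom.

For an atom $a_i\subset A$ with $i\le n$, Lemma 5 gives $S\subset A\cap\Omega_i$ with $P(S)=\pi_i$. The pair $(a_i,S)$ is minimal, so $S\in\mathcal F_n$ by (i). Apply Lemma 7(ii) on the finite space, starting from $\Omega_n$ and adding these atoms in order of decreasing index. We obtain $M_A\mathcal K_n\subset\mathcal K_n$.

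Given $Y\in\mathcal K$, let $Y_n$ equal $-\|Y\|_\infty$ on $\Omega_n$ and $Y$ elsewhere. Then $Y_n\in\mathcal K_n$, so $M_AY_n\in\mathcal K$. These variables converge uniformly to $M_AY$ along the cuts. ∎

*Proof of sufficiency in Theorem* 3(b)–(d). For (b), apply Lemmas 8 and 6 to $\mathcal K:=\mathfrak A$.

For (d), let $\rho_{\mathfrak A}$ be law invariant. Then $\mathcal K:=\{Z\in\mathcal Z:\rho_{\mathfrak A}(Z)\le0\}$ is convex, closed and law invariant, and

$$\mathfrak A=\{\zeta\in\mathfrak D^*:\sigma_{\mathcal K}(\zeta)\le0\}. \tag{3.3}$$

Indeed, if $\zeta\in\mathfrak D^*\setminus\mathfrak A$, separation gives $Z$ with $\langle\zeta,Z\rangle>\rho_{\mathfrak A}(Z)$, and $Z-\rho_{\mathfrak A}(Z)\in\mathcal K$. The other inclusion is clear. By Lemmas 8 and 6, $\sigma_{\mathcal K}$ is law invariant, and hence so is $\mathfrak A$.

For (c), note that if $p<\infty$, a closed bounded set is weakly* compact, and hence closed as a subset of $L_1$. So we may take $p=\infty$. The preceding argument then applies, with Lemma 9(ii) in place of Lemma 8 if (C3) fails. ∎

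## 4. Construction of the counterexamples.

We now prove necessity in parts (b)–(d), treating the two conditions in turn.

### 4.1. Failure of condition (C3).

**Proposition 10.** *Suppose that* (C2) *holds and* (C3) *fails. Then* (I) *fails for a set consisting of one bounded density. If $p<\infty$, then* (II) *fails for some convex closed uncertainty set.*

*Proof.* Let $n_1<n_2<\cdots$ be the cuts and $n_0:=0$. Define layers $\Lambda_k:=\Omega_{n_{k-1}}\setminus\Omega_{n_k}$, and let $V:=k$ on $\Lambda_k$, $k\ge1$. Since $P(\Omega_{n_{k+1}})\le P(\Omega_{n_k})/2$, the variable $V$ has finite moments of all orders.

Suppose that $X\sim X'$ take infinitely many values with positive probability, and consider the partitions of Lemma 4(ii). The events $A_0,B_0$ are null. No $A_j$ or $B_j$ contains an event $\Omega_n$, since otherwise $X$ or $X'$ would take finitely many values. By Lemma 9(i),

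$$A_j\text{ and }B_j\text{ lie in one and the same layer},\qquad j\ge1. \tag{4.1}$$

Let $\zeta$ be the density proportional to $1-1/V$. By (4.1), $\zeta'\sim\zeta$ implies $\zeta'=\zeta$, so $\{\zeta\}$ is law invariant. The events $a_{n_1}$ and $\Omega_{n_1}$ are equiprobable, but $\zeta$ vanishes on the first and is positive on the second. Thus (I) fails.

For $p<\infty$ consider the convex closed set $\mathfrak A:=\{\zeta\in\mathfrak D^*:\langle\zeta,V\rangle\ge2\}$. It contains the uniform density on $\Omega_{n_1}$ but not that on $a_{n_1}$, so it is not law invariant. For every $\zeta\in\mathfrak D^*$ and $k\ge2$ it contains
$$(1-2/k)\zeta+(2/k)\mathbf 1_{\Lambda_k}/P(\Lambda_k).$$
Therefore $\rho_{\mathfrak A}(Z)=\operatorname{ess\,sup}Z$ for bounded $Z$.

If $Z\sim Z'$ are unbounded, then (4.1) applies to them. Given $\zeta\in\mathfrak A$, let $\zeta'$ equal on $B_j$ the mean of $\zeta$ on $A_j$. Then $\zeta'\in\mathfrak D^*$, $\langle\zeta',V\rangle=\langle\zeta,V\rangle$ and $\langle\zeta',Z'\rangle=\langle\zeta,Z\rangle$. By symmetry $\rho_{\mathfrak A}(Z)=\rho_{\mathfrak A}(Z')$. Hence $\rho_{\mathfrak A}$ is law invariant. ∎

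### 4.2. Failure of condition (C2).

Let $(A,B)$ be a minimal pair with $A$ reducible, and put $m:=P(A)$. The events $A$ and $B$ are disjoint. Let $N$ be an isolated subevent of $A$ as in the last assertion of Lemma 5.

We first construct a distortion $h$ of the probability that distinguishes $A$ from $B$. The associated functional is law invariant but need not be convex. We show that it is convex near the variables with one particular law. Taking the maximum with a second functional then removes the region where convexity may fail.

Consider the sets
$$R_0:=R(N),\qquad R_1:=\{P(S):S\subset A,\ S\not\subset N\},\qquad R_2:=R(B).$$
They are compact; $R_1$ is a finite union of translates of $R_0$. Isolation and minimality give
$$R_0\cap R_1=\emptyset,\qquad R_0\cap R_2=\{0\},\qquad R_1\cap R_2=\{m\}.$$
Fix $\kappa>0$ with $2\kappa<P(N)$ and $\kappa<\min R_1$. Let $J_0,J_1,J_2$ be the closed $\varepsilon$-neighborhoods in $[0,1]$ of $R_0$, $R_1\cup[m,1]$ and $R_2$, respectively. By compactness we can fix $\varepsilon>0$ so small that
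$$J_0\cap J_1=\emptyset,\quad J_1\subset[\kappa,1],\quad J_0\cap J_2\subset[0,\kappa],\quad J_1\cap J_2\subset[m-\kappa,1].$$
Each $J_i$ is a finite union of closed intervals, and the following formulas agree on the overlaps. So there is a continuous piecewise linear $h:[0,1]\to\mathbb R$ with

$$h(t)=\begin{cases}\min\{t,\kappa\},&t\in J_0,\\ m-\kappa,&t\in J_1,\\ \min\{t,m-\kappa\},&t\in J_2.\end{cases} \tag{4.2}$$

Note that $h(0)=0$ and that $h$ is constant on $[m-\varepsilon,1]$.

**Lemma 11.** *There are $\delta>0$ and a partition $E_1=A,\ E_2=B,\ E_3,\dots,E_k$ of $\Omega$, $k\ge 2$, into events of positive probability with the following property. If $D_1,\dots,D_k$ is a partition of $\Omega$ and*

$$\sum_{j=1}^k|P(D_j)-P(E_j)|\le\delta, \tag{4.3}$$

*then $S\mapsto h(P(S))$ is monotone and submodular on the subevents of $D_1$.*

*Proof.* By minimality and compactness there is $\gamma\in(0,\varepsilon/8]$ such that, for $x\in R(A)$ and $y\in R(B)$,

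$$|x-y|\le5\gamma\ \Longrightarrow\ \max\{x,y\}\le\varepsilon/2\ \text{ or }\ \min\{x,y\}\ge m-\varepsilon/2. \tag{4.4}$$

Choose $\delta\in(0,\gamma]$ such that the atoms of probability at most $2\delta$ have total probability at most $\gamma$. Let $O:=\Omega\setminus(A\cup B)$. Make each atom of $O$ of probability greater than $\delta$ a block $E_j$, called *large*. Split the rest of $O$ into finitely many *small* blocks $E_j$ of probability at most $\delta$.

Assume (4.3), and let $S_1,\dots,S_4$ be a partition of $D_1$. We claim that there are disjoint events $S_1^*,\dots,S_4^*$, all in $A$ or all in $B$, with

$$\sum_{i=1}^4|P(S_i^*)-P(S_i)|\le\varepsilon. \tag{4.5}$$

*Step 1: removing the large blocks.* Consider the partition of $\Omega$ into the cells $S_1,\dots,S_4,D_2,\dots,D_k$. Assign to them the targets $P(S_1),\dots,P(S_4),P(E_2),\dots,P(E_k)$. The error of a cell is its probability minus its target. The absolute errors sum to at most $\delta$.

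Treat the large blocks $E_j$ one at a time. Let $H$ be the current cell in the position of $D_j$. If the atom $E_j$ lies in $H$, pass $H\setminus E_j$ to the cell in the position of $D_2$. If $E_j$ lies in another cell $H'$, replace $H'$ by $(H'\setminus E_j)\cup H$. In either case replace $H$ by $E_j$. The error of $H$ becomes zero and is added to the error of one other cell, so the sum of absolute errors does not increase. Cells treated earlier are not affected.

At the end, the first four cells $S_1',\dots,S_4'$ contain no large block, and $\sum_i|P(S_i')-P(S_i)|\le\gamma$.

*Step 2: moving into $A\cup B$.* Let $W$ be the union of the final cells in the positions of the small blocks. Then $P(W)\ge P(O\cap\Omega_\infty)-\gamma$. Each of these cells has probability at most $2\delta$, so the atoms in $W$ have total probability at most $\gamma$. Hence $P(W\cap\Omega_\infty)\ge P(O\cap\Omega_\infty)-2\gamma$. Since the $S_i'$ are disjoint from $W$,
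$$\sum_iP(S_i'\cap\Omega_\infty)\le P\big((A\cup B)\cap\Omega_\infty\big)+2\gamma.$$
Replace the nonatomic parts of the $S_i'$ by disjoint subevents of $(A\cup B)\cap\Omega_\infty$ of no larger probabilities, losing at most $2\gamma$ in total. Delete from the $S_i'$ the atoms lying in $O$, losing at most $\gamma$. We obtain disjoint $S_i''\subset A\cup B$ with $\sum_i|P(S_i'')-P(S_i)|\le4\gamma$.

*Step 3: moving into one side.* The union $S''$ of the $S_i''$ satisfies $|P(S'')-m|\le5\gamma$. Thus (4.4) applies to $x:=P(A\setminus S'')$ and $y:=P(B\cap S'')$. It gives $P(S''\cap B)\le\varepsilon/2$ or $P(S''\cap A)\le\varepsilon/2$. Take $S_i^*:=S_i''\cap A$ in the first case and $S_i^*:=S_i''\cap B$ in the second. This proves (4.5).

For $I\subset\{1,\dots,4\}$ let $S_I$ and $S_I^*$ be the corresponding unions, so that $|P(S_I)-P(S_I^*)|\le\varepsilon$. If the $S_i^*$ lie in $B$, then $P(S_I)\in J_2$ and
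$$h(P(S_I))=\min\{P(S_I),m-\kappa\}.$$
If they lie in $A$, then $P(S_I)$ belongs to $J_0$ when $S_I^*\subset N$ and to $J_1$ otherwise. Hence
$$h(P(S_I))=\min\{P(S_I),\kappa\}+(m-2\kappa)\,\mathbf 1\{S_i^*\not\subset N\text{ for some }i\in I\}.$$
Both expressions are monotone and submodular in $I$. Any two subevents of $D_1$ generate a partition of $D_1$ into four parts, possibly null, so the lemma follows. ∎

Let $u$ take values $u_1>\dots>u_k$ on $E_1,\dots,E_k$, with $\mathbb E[u]=0$ and $|u|\le1/4$. Let $\tilde u\sim u$ be obtained by exchanging its values on $A$ and $B$. Put
$$\nu:=\mathbb E[u^2],\quad d:=\min_j(u_j-u_{j+1}),\quad \theta:=\frac{u_1+u_2}2,\quad b:=\frac{m-\kappa}m\in(\tfrac12,1),$$
and let $w:=h'-b\mathbf 1_{(0,m)}$. Then $w$ vanishes on $(m,1)$, and $\int_0^1w=\int_0^1wu^\downarrow=0$. Fix $s>0$ so small that

$$2s^2\le\nu,\quad s^2\le d,\quad s\|w\|_\infty\le\tfrac12,\quad s(2+1/\nu)\le\tfrac12,\quad 100s/d\le\min\{\delta,\varepsilon\}. \tag{4.6}$$

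Let $\Upsilon$ be the set of measurable $v:(0,1)\to[-1,1]$ with $\int_0^1v=0$ and $\int_0^1v^2\le\nu-s^2$. For $Z\in L_1$ define

$$f_0(Z):=\sup_{v\in\Upsilon}\int_0^1vZ^\downarrow,\qquad f_1(Z):=\int_0^1(u^\downarrow+s^2w)Z^\downarrow,\qquad f:=\max\{f_0,f_1\}. \tag{4.7}$$

All three functionals are law invariant, positively homogeneous, unchanged by adding constants, and Lipschitz on $L_1$ with modulus one. Since $0\in\Upsilon$, we have $f\ge f_0\ge0$. By (F1) the supremum in (4.7) can be restricted to nonincreasing $v$, and $f_0$ is convex.

We shall use the following identity, which is a consequence of Fubini's theorem. For Lipschitz $g$ with $g(0)=0$ and integrable $X\ge0$,

$$\int_0^1g'X^\downarrow=\int_0^\infty g\big(P(X>t)\big)\,dt. \tag{4.8}$$

**Lemma 12.** *The functional $f$ is convex on $L_1$.*

*Proof.* On a line through a constant $c$ we have $f(c+tY)=[t]_+f(Y)+[-t]_+f(-Y)$, which is convex in $t$. It therefore suffices to prove that $f$ is convex in a neighborhood of each nonconstant $Z$. If $f_0(Z)>f_1(Z)$, then $f=f_0$ near $Z$. So assume that $f_1(Z)\ge f_0(Z)$. We show that $f_1$, and hence $f$, is convex near $Z$.

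*Step 1: the law of $Z$ is close to that of $u$, after normalization.* The functions $u^\downarrow$ and $Z^\downarrow$ are nonincreasing and nonconstant, and $\int_0^1u^\downarrow=0$. Hence $\int_0^1u^\downarrow Z^\downarrow>0$. After adding a constant to $Z$ and multiplying by a positive number, we may assume that $e:=Z^\downarrow-u^\downarrow$ satisfies $\int_0^1e=\int_0^1eu^\downarrow=0$. Then
$$f_1(Z)=\nu+s^2\int_0^1we\le\nu+\tfrac s2\|e\|_1.$$

Let $y$ be the projection of $\operatorname{sign}(e)$ onto the orthogonal complement of $\{1,u^\downarrow\}$ in $L_2(0,1)$. Then
$$\|y\|_2\le1,\qquad \|y\|_\infty\le2+1/\nu,\qquad \int_0^1yZ^\downarrow=\int_0^1ye=\|e\|_1.$$
The function $v:=(1-2s^2/\nu)u^\downarrow+sy$ has integral zero. By (4.6) it satisfies $|v|\le1$ and $\int_0^1v^2\le(1-2s^2/\nu)\nu+s^2=\nu-s^2$. Thus $v\in\Upsilon$, and
$$f_0(Z)\ge\nu-2s^2+s\|e\|_1.$$
Comparing the two estimates gives $\|e\|_1\le4s$.

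*Step 2: local convexity.* Let $D_j$ be the event that $u_j$ is the nearest of $u_1,\dots,u_k$ to $Z$, with ties resolved in favor of the smaller value. Then $D_1=\{Z>\theta\}$. Markov's inequality, applied to $|e|$ at the levels $d/2$ and $d/4$, gives
$$\sum_j|P(D_j)-P(E_j)|\le16s/d,\qquad P(|Z-\theta|\le d/4)\le16s/d.$$
Consequently every $Y$ with $\|Y-Z\|_1\le s$ satisfies

$$P\big(\{Y>\theta\}\,\triangle\,D_1\big)\le20s/d,\qquad P(Y>\theta)\ge m-36s/d\ge m-\varepsilon. \tag{4.9}$$

Let $Y_0,Y_1$ lie in this ball, and put $D:=D_1\cup\{Y_0>\theta\}\cup\{Y_1>\theta\}$. Then $P(D\setminus D_1)\le40s/d$. For the partition $D,D_2\setminus D,\dots,D_k\setminus D$, the sum in (4.3) is at most $96s/d\le\delta$. By Lemma 11, $h\circ P$ is monotone and submodular on the subevents of $D$.

Put $\Phi(X):=\int_0^1h'X^\downarrow$. By (F2), (4.8) and continuity in $L_1$, the functional $\Phi$ is monotone and convex on the nonnegative integrable variables vanishing outside $D$. For $Y$ on the segment $[Y_0,Y_1]$, the variable $[Y-\theta]_+$ is of this kind. Since $h'=0$ on $(m-\varepsilon,1)$, (4.9) gives
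$$\Phi(Y)=\theta h(1)+\Phi([Y-\theta]_+).$$
Hence $\Phi$ is convex on the segment, and so on the ball. Finally,
$$f_1(Y)=\int_0^1\big(u^\downarrow-s^2b\mathbf 1_{(0,m)}\big)Y^\downarrow+s^2\Phi(Y).$$
The weight in the first term is nonincreasing because $s^2b\le d$. That term is therefore convex by (F1). ∎

**Lemma 13.** *We have $f(u)=f(\tilde u)=\nu$, and $\langle\tilde u,Z\rangle\le f(Z)$ for all $Z\in L_1$. On the other hand, $X_t:=u+t\mathbf 1_N$ satisfies $\langle u,X_t\rangle>f(X_t)$ for all small $t>0$.*

*Proof.* By the Cauchy–Schwarz inequality, $f_0(u)\le\sqrt{\nu(\nu-s^2)}<\nu=f_1(u)$. So $f(\tilde u)=f(u)=\nu$, and $f=f_1$ near $u$.

Let $g(t):=\int_0^tw$, so that $g(t)=h(t)-bt$ on $[0,m]$. By (4.2),
$$g\ge0\ \text{ on }R(B),\qquad g(P(N))=\kappa-bP(N)<0.$$

If $\|X-\tilde u\|_\infty<d/2$, then $\{X>\theta\}=B$. By (4.8),
$$\int_0^1wX^\downarrow=\int_0^1w\,[X^\downarrow-\theta]_+=\int_0^\infty g\big(P(X>\theta+t)\big)\,dt\ge0.$$
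Hence $f(X)\ge\int_0^1u^\downarrow X^\downarrow\ge\langle\tilde u,X\rangle$. The convex function $f-\langle\tilde u,\cdot\rangle$ thus has a local minimum on $L_\infty$ at $\tilde u$, with value zero. It is therefore nonnegative on $L_\infty$, and by continuity on $L_1$.

Finally, $X_t^\downarrow=u^\downarrow+t\mathbf 1_{(0,P(N))}$ a.e. So for small $t>0$,
$$f(X_t)=f_1(X_t)=\langle u,X_t\rangle+s^2t\,g(P(N))<\langle u,X_t\rangle.\qquad∎$$

**Proposition 14.** *If* (C2) *fails, then for every $p\in[1,\infty]$ each of* (I) *and* (II) *fails for some convex closed set of densities with values in $[0,2]$.*

*Proof.* Let
$$\mathfrak A:=\{\zeta\in L_\infty:\langle\zeta,Z\rangle\le\mathbb E[Z]+f(Z)\ \text{ for all }Z\in L_1\}.$$
Since $f(Z)\le\|Z\|_1$ and $f(\pm1)=0$, its elements are densities with values in $[0,2]$. The set is convex and weakly* compact in $L_\infty$, hence closed in every $L_q$. By Lemma 12 and the Hahn–Banach theorem, $\rho_{\mathfrak A}(Z)=\mathbb E[Z]+f(Z)$, which is law invariant. By Lemma 13, $1+\tilde u\in\mathfrak A$ and $1+u\notin\mathfrak A$. So (II) fails.

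Next let
$$\mathfrak B:=\{\zeta:0\le\zeta\le2,\ \mathbb E[\zeta]=1,\ f(\zeta)\le\nu\}.$$
This set is law invariant, convex and norm closed in $L_1$, hence closed in every $L_q$. Lemma 13 gives $\rho_{\mathfrak B}(\tilde u)\le\nu$. The variables
$$\zeta_t:=1+\frac{\nu}{f(X_t)}\big(X_t-\mathbb E[X_t]\big)$$
satisfy $f(\zeta_t)=\nu$ and converge uniformly to $1+u$ as $t\downarrow0$. So they belong to $\mathfrak B$ for small $t>0$, and
$$\rho_{\mathfrak B}(u)\ge\langle\zeta_t,u\rangle=\nu\,\frac{\langle u,X_t\rangle}{f(X_t)}>\nu.$$
Since $u\sim\tilde u$, (I) fails. ∎

Propositions 10 and 14 give necessity in (b)–(d), and the proof of Theorem 3 is complete.

## 5. Implications of the characterization.

By Theorem 3, the two assertions of [14, Theorem 3] hold together exactly under (C1). For convex closed sets, the equivalence between law invariance of $\mathfrak A$ and of $\rho_{\mathfrak A}$ holds exactly under (C2) and (C3). The latter criterion also governs general convex functionals, and so applies to penalized versions of (1.1).

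**Corollary 15.** *Let $r\in[1,\infty]$. The conjugate of every proper, convex, $\sigma(L_r,L_{r'})$-lower semicontinuous, law invariant function $\varphi:L_r\to\mathbb R\cup\{+\infty\}$ is law invariant on $L_{r'}$ iff* (C2) *and* (C3) *hold.*

*Proof.* We have $\varphi^*=\sup_t(\sigma_{\{\varphi\le t\}}-t)$, where $t$ ranges over the levels with nonempty sublevel sets. So Lemmas 6 and 8 give sufficiency. For necessity, let $\varphi$ be zero on a counterexample from Theorem 3(b), with $q=r$, and $+\infty$ elsewhere. ∎

REMARK 5.1. Particular uncertainty sets can behave well on every space. The $\phi$-divergence sets of [14, Section 3.2] are convex, closed and law invariant, and by Jensen's inequality every event of positive probability is averageable for them. Lemma 6 confirms that their functionals are always law invariant.

EXAMPLE 5.1 (Finitely many scenarios). Suppose that $\Omega$ is finite and its atoms have at most two different sizes. In a minimal pair whose sides are not both atoms, no atom size occurs on both sides. Each side then consists of equiprobable atoms. So (C2) and (C3) hold.

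Suppose instead that all atom sizes are distinct. The smallest atom of any event is then isolated in it. So (C1) and (C2) coincide, and by Lemma 4 they say that distinct events have distinct probabilities. On such a space, (I) or (II) holds for all convex closed sets only when law invariance is vacuous. Deciding whether a set of positive integers has two disjoint nonempty subsets with equal sums is NP-complete [15]. It follows that deciding (C1) or (C2) for finitely many rational probabilities is coNP-hard.

EXAMPLE 5.2 (Divisible probabilities). Suppose that every ratio $\pi_i/\pi_{i+1}$ is an integer, the nonatomic part being arbitrary. Then (C2) holds.

To see this, let $(A,B)$ be a minimal pair and $a_l$ the first atom in $A\cup B$, say $a_l\subset B$. Collect the atoms of $A$ in order while their total is below $\pi_l$. Before $a_i$ is added, the missing amount is a positive multiple of $\pi_i$, so the total never exceeds $\pi_l$. Any final deficit can be taken from $A\cap\Omega_\infty$. Thus $\pi_l\in R(A)$, and $B=a_l$ by minimality.

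It follows that $P(A\cap\Omega_i)$ is a multiple of $\pi_i$ for each $a_i\subset A$. If $A$ is not finite, this gives (2.1). If $A$ is finite, each of its atoms but the last has the probability of a string of atoms of $A$ immediately following it. An isolated subevent containing one atom then contains all later ones, and in turn all earlier ones. In both cases $A$ is irreducible.

In particular, (C2) and (C3) hold for every mixture of a nonatomic measure with equiprobable atoms.

EXAMPLE 5.3 (Two atoms and a nonatomic part). Suppose that there are exactly two atoms, with $\pi_1>\pi_2$, and put $c:=P(\Omega_\infty)$. A side of a minimal pair is an atom, a nonatomic event, or an event $a_2\cup S$ with $S\subset\Omega_\infty$ and $P(S)=\pi_1-\pi_2$. The last type occurs iff $\pi_1-\pi_2\le c$. By Lemma 5, (C2) fails iff $\pi_1-\pi_2\le c$ and $\pi_1<2\pi_2$.

EXAMPLE 5.4 (Geometric distribution). Let $\pi_n=(1-\tau)\tau^{n-1}$, $n\ge1$, with $\tau\in(0,1)$.

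For $\tau<1/2$, distinct events have distinct probabilities, and (C1) holds.

For $\tau=1/2$, condition (C2) holds by Example 5.2, and (C3) fails. Thus every convex closed set with a finite valued law invariant functional is law invariant. Nevertheless (I) fails for a singleton, and for $p<\infty$ implication (II) fails for an unbounded convex closed set.

For $\tau>1/2$, the event $\Omega$ satisfies (2.1), and (C3) holds. If (C2) held, (3.2) would give a finite irreducible event with at least two atoms, all of different sizes. This is impossible, since its smallest atom would be isolated. Hence both implications fail, even for convex closed sets of densities with values in $[0,2]$.
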